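# Invariance of domain for Lipschitz gradients and strong stability of stationary points in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function with locally Lipschitz gradient on an open subset of a real Hilbert space. We show that if $\nabla f$ is injective and proper on a closed ball, then it maps the interior of the ball onto an open set. No monotonicity, Fredholm structure or second derivative is assumed. In particular, the estimate $\|\nabla f(x)-\nabla f(x')\|\ge c\|x-x'\|$ alone yields an implicit function theorem, and Nirenberg's question on expanding mappings has a positive answer for locally Lipschitz gradients. For weakly convex functions, and for constrained programs with $C^{1,1}$ data and surjective constraint derivative, we deduce that uniqueness of stationary points under small quadratic perturbations implies their existence and Lipschitz dependence. When $\nabla f$ is locally bi-Lipschitz with condition number $\kappa$, a first-order method converges locally to the stationary point, of whatever index, in $O(\kappa^2\log(1/\varepsilon))$ steps, independently of the dimension.

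*Key words:* Invariance of domain, implicit function, stationary point, strong stability, expanding mapping, Hilbert space.

## 1. Introduction

Let $F$ be a Lipschitz continuous mapping from an open subset of a real Hilbert space $H$ to $H$, and let $F(\bar x)=0$. We call $F$ *expanding* on a set if, for some $c>0$ and all $x,x'$ in that set,

$$\|F(x)-F(x')\|\ge c\,\|x-x'\|. \tag{1}$$

This estimate says that solutions of perturbed equations are unique and stable, provided that they exist. The main result of this paper is that they do exist when $F$ is a gradient. More generally, Brouwer's theorem on invariance of domain holds in every Hilbert space for locally Lipschitz gradients that are locally proper.

For $H=\mathbb R^n$, existence comes from topology. Jongen, Klatte and Tammer [12] combined Clarke's inverse function theorem with the mapping degree to obtain an implicit function theorem whose parameter is the mapping itself. They applied it to stationary points that are strongly stable in the sense of Kojima [15]. Kummer [16] showed, by invariance of domain, that (1) alone characterizes Lipschitz invertibility. Recent work on strong regularity at arbitrary stationary points [17, 21] also rests on the degree.

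In infinite dimensions this reasoning breaks down. The shift on $\ell^2$ satisfies (1), and its range has no interior. The known substitutes impose further structure:

- compact perturbations of the identity, or monotonicity (see [8]);
- a gap in the spectrum of a linear part [2];
- approximation by convex sets of invertible operators [7, 22];
- local minimality of the stationary point [18].

Nirenberg [20] asked whether a continuous expanding mapping of $H$ is onto if its range contains a ball. Chang and Li [6] proved this under differentiability assumptions, and Ives and Preiss [11] showed that it is false in general.

The equations for stationary points have one property that the shift lacks: they are symmetric. A self-adjoint operator that is bounded below is invertible, and we prove the nonlinear form of this fact. As an application we consider programs

$$P(f_0,g):\qquad \text{minimize } f_0(z)\quad\text{s.t. } g(z)\in K, \tag{2}$$

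where $Z,Y$ are Hilbert spaces, $K\subset Y$ is nonempty, closed and convex, and $f_0:Z\to\mathbb R$ and $g:Z\to Y$ have locally Lipschitz derivatives. Let $y^-$ be the projection of $y$ onto $K$, and put $y^+=y-y^-$. The *stationary points* of (2) are the zeros of Kojima's mapping

$$F(z,y)=\big(\nabla f_0(z)+g'(z)^*y^+,\ \ y^--g(z)\big). \tag{3}$$

Up to a change of variables and a sign, (3) is a gradient. This carries the sensitivity theorem of [12] over to Hilbert spaces and arbitrary $K$, for saddle points as well as minimizers. If $g'(\bar z)$ is surjective, the existence requirement in Kojima's definition turns out to follow from the uniqueness requirement.

The proof uses no degree theory, and it leads to an algorithm. In finite dimensions the existence statements below follow from Brouwer's theorem, but the convergence result is, to our knowledge, new there too.

Section 2 contains the invariance theorem and the implicit function theorem. Section 3 treats strong stability, and Section 4 the algorithm.

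We write $B(x,r)$ and $\mathring B(x,r)$ for closed and open balls, and $B_r=B(0,r)$. The class $C^{1,1}(D)$ consists of the Fréchet differentiable functions on $D$ with locally Lipschitz gradient. For a mapping $G$ on a ball, $\|G\|_L$ is the larger of $\sup\|G\|$ and the Lipschitz constant of $G$.

## 2. Invariance of domain and an Implicit Function Theorem

A continuous mapping $G$ is *proper* on a closed set $B$ if every sequence $x_j\in B$ for which $G(x_j)$ converges has a convergent subsequence. For $G=\nabla f$ this is a Palais–Smale condition for the linear perturbations of $f$. It is automatic on balls of $\mathbb R^n$, and it follows from (1). If $G$ is injective and proper on $B$, then $G(B)$ is closed and $G^{-1}:G(B)\to B$ is continuous.

**Theorem 2.1** (Invariance of domain). *Let $D\subset H$ be open, let $f\in C^{1,1}(D)$, and let $B\subset D$ be a closed ball. If $\nabla f$ is injective and proper on $B$, then $\nabla f$ maps the interior of $B$ homeomorphically onto an open subset of $H$.*

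**Theorem 2.2** (Implicit Function Theorem). *Let $F=\nabla f$ with $f\in C^{1,1}(D)$. Suppose that $F(\bar x)=0$ and that (1) holds on $B(\bar x,r)\subset D$. Then:*

(i) *$F(\mathring B(\bar x,r))\supset\mathring B(0,cr)$.*

(ii) *Every mapping $G:B(\bar x,r)\to H$ with $\|G-F\|_L\le\frac12\min\{c,cr\}$ has exactly one zero $x(G)$, and*

$$\|x(G_1)-x(G_2)\|\le\frac2c\,\sup\|G_1-G_2\|$$

*for any two such mappings. The mappings $G$ need not be gradients.*

**Remark 2.1.** The two conditions in Theorem 2.1 are also necessary: a local homeomorphism onto an open set is injective and proper on small closed balls. Neither can be omitted, as is shown by $\nabla f(x)=|x|$ on $\mathbb R$ and by an injective compact self-adjoint operator on $\ell^2$. The shift shows that the mapping must be a gradient.

The proof of Theorem 2.1 needs two lemmas. The first is a theorem of Asplund.

**Lemma 2.1** ([3]; see also [24]). *A continuous convex function on an open convex subset of a Hilbert space is Fréchet differentiable on a dense set.* □

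The second provides a smooth substitute for the nonsmooth function $\|\nabla f(x)-p\|^2$. It is the gap between the tilted function and its upper Moreau envelope, and it resembles the D-gap function for variational inequalities [23, 27]. What matters here is that its gradient is a difference of two values of $\nabla f$.

**Lemma 2.2.** *Let $G=\nabla f$ be $1$-Lipschitz on $B_{3R}$, with $G(0)=0$. For $x,p\in B_R$ the equation*

$$G(x+u)-p=2u \tag{4}$$

*has a unique solution $u=u(x,p)$ in $B_{2R}$. Put*

$$M(x,p)=f(x+u)-f(x)-\langle p,u\rangle-\|u\|^2,\qquad u=u(x,p).$$

*Then*

$$\|u(x,p)-u(x',p')\|\le\|x-x'\|+\|p-p'\|, \tag{5}$$

$$\|u\|\le\|G(x)-p\|\le3\|u\|,\qquad \tfrac12\|u\|^2\le M(x,p)\le\tfrac32\|u\|^2, \tag{6}$$

$$\nabla_xM=G(x+u)-G(x),\qquad\nabla_pM=-u. \tag{7}$$

*Moreover, $\nabla_xM$ is $3$-Lipschitz in $x$, and $\nabla_pM$ is $1$-Lipschitz in $p$.*

**Proof.** The mapping $u\mapsto\frac12(G(x+u)-p)$ sends $B_{2R}$ into itself and is a contraction with constant $\frac12$. This gives $u(x,p)$. Subtracting two instances of (4), we get

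$$2\|u-u'\|\le\|x-x'\|+\|u-u'\|+\|p-p'\|,$$

which is (5).

By (4), $\|G(x)-p-2u\|\le\|u\|$. This is the first part of (6). Next,

$$f(x+u)-f(x)=\langle G(x+u),u\rangle+\theta\qquad\text{with }|\theta|\le\tfrac12\|u\|^2 .$$

Hence $M=\|u\|^2+\theta$ by (4), which is the second part.

The function $\Psi(x,p,u)=f(x+u)-f(x)-\langle p,u\rangle-\|u\|^2$ has a Lipschitz gradient, and (4) says that $\nabla_u\Psi=0$ at $u(x,p)$. Since $u(\cdot,\cdot)$ is Lipschitz, Taylor's formula shows that the partial gradients of $M$ are $\nabla_x\Psi$ and $\nabla_p\Psi$ at that point. This is (7). Finally, $\nabla_xM=p+2u-G(x)$, so the last assertion follows from (5). □

A minimizer of $M(\cdot,p)$ would satisfy $G(x+u)=G(x)$, hence $u=0$ by injectivity, hence $G(x)=p$. The difficulty is that a minimizer need not exist. We overcome it by choosing $p$ generically, an idea familiar from the theory of nearest points in Banach spaces [5].

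**Proof of Theorem 2.1.** It suffices to show that $\nabla f$ maps every neighborhood of an interior point $\bar x$ of $B$ onto a neighborhood of $\nabla f(\bar x)$. After a translation, the subtraction of a linear function and multiplication by a positive constant, we may assume the following: $\bar x=0$, $G=\nabla f$ vanishes at $0$, and $G$ is $1$-Lipschitz, injective and proper on $B_{3R}$. Here $R>0$ may be taken arbitrarily small. We show that $G(B_{3R})$ contains a ball around $0$.

*Step 1: localization.* As $G^{-1}$ is continuous at $0$, the number

$$\delta=\tfrac17\inf\{\|G(x)\|\mid R/2\le\|x\|\le R\}$$

is positive. Also $\delta\le R/14$. For $\|p\|<\delta$, (6) gives

$$M(0,p)<\tfrac32\delta^2,\qquad M(x,p)\ge\tfrac1{18}(6\delta)^2=2\delta^2\quad\text{if }R/2\le\|x\|\le R. \tag{8}$$

*Step 2: choice of $p$.* On $\mathring B(0,\delta)$ define

$$\mu(p)=\inf_{x\in B_R}M(x,p).$$

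Each function $M(x,\cdot)$ is $2R$-Lipschitz and has a $1$-Lipschitz gradient. Therefore $\mu$ is continuous, and $\frac12\|p\|^2-\mu(p)$ is a supremum of convex functions. By Lemma 2.1, $\mu$ is Fréchet differentiable on a dense set. Fix a point $p$ of this set. Choose $x_j\in B_R$ with

$$\varepsilon_j=M(x_j,p)-\mu(p)\to0,$$

and put $u_j=u(x_j,p)$.

*Step 3: $G(x_j+u_j)-G(x_j)\to0$.* Denote this difference by $d_j$, so that $d_j=\nabla_xM(x_j,p)$. For large $j$ we have $M(x_j,p)<2\delta^2$. Then $\|x_j\|<R/2$ by (8), and $\|d_j\|\le\|u_j\|<2\delta$ by (6). So $x_j-\frac13d_j\in B_R$. Since $\nabla_xM$ is $3$-Lipschitz,

$$\mu(p)\le M(x_j-\tfrac13d_j,p)\le M(x_j,p)-\tfrac16\|d_j\|^2 .$$

Thus $\|d_j\|^2\le6\varepsilon_j\to0$.

*Step 4: $u_j$ converges in norm.* Put $\bar u=-\nabla\mu(p)$. For small $q$,

$$\mu(p)-\langle\bar u,q\rangle-o(\|q\|)\le\mu(p+q)\le M(x_j,p+q)\le\mu(p)+\varepsilon_j-\langle u_j,q\rangle+\tfrac12\|q\|^2,$$

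where the term $o(\|q\|)$ does not depend on $j$. Taking the supremum over $\|q\|=t$, we obtain

$$t\,\|u_j-\bar u\|\le\varepsilon_j+o(t).$$

Let $j\to\infty$ and then $t\downarrow0$. This shows that $u_j\to\bar u$.

*Step 5: conclusion.* By (4), $G(x_j+u_j)\to p+2\bar u$. By Step 3, $G(x_j)$ has the same limit. Since $G(B_{3R})$ is closed and $G^{-1}$ is continuous on it, both $x_j+u_j$ and $x_j$ converge to $G^{-1}(p+2\bar u)$. Hence $\bar u=0$ and $p\in G(B_{3R})$.

The closed set $G(B_{3R})$ therefore contains a dense subset of $\mathring B(0,\delta)$, and so it contains the whole ball. □

**Proof of Theorem 2.2.** By (1), $F$ is injective and proper on $B(\bar x,r)$. Hence

$$W=F(\mathring B(\bar x,r))\cap\mathring B(0,cr)$$

is open by Theorem 2.1, and it contains $0$. If $F(x_j)\to p$ with $\|p\|<cr$, then (1) shows that $x_j$ converges to a point $x$ with $\|x-\bar x\|\le\|p\|/c<r$. So $W$ is also closed in $\mathring B(0,cr)$, and (i) follows by connectedness.

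Let $\sigma$ be the inverse of $F$ on $\mathring B(0,cr)$; it is $1/c$-Lipschitz. For $G$ as in (ii), the mapping $x\mapsto\sigma(F(x)-G(x))$ is a contraction of $B(\bar x,r)$ whose fixed points are the zeros of $G$. Finally, $G_1$ satisfies (1) with constant $c/2$. With $x_i=x(G_i)$, this gives

$$\tfrac c2\|x_1-x_2\|\le\|G_1(x_2)\|=\|G_1(x_2)-G_2(x_2)\|. \qquad\square$$

We record two global consequences. The first answers Nirenberg's question for locally Lipschitz gradients, without any assumption on the range.

**Corollary 2.1.** *Let $f\in C^{1,1}(H)$. If $\nabla f$ is locally injective and proper on $H$, then it is a homeomorphism of $H$ onto $H$. This holds in particular if $\nabla f$ is expanding on $H$.*

**Proof.** By Theorem 2.1, $\nabla f$ is a local homeomorphism. A proper local homeomorphism of a Banach space into itself is a homeomorphism onto that space, by the theorem of Banach and Mazur [4]. □

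The second admits an unbounded linear part, with no assumption on its spectrum.

**Corollary 2.2.** *Let $A$ be a densely defined self-adjoint operator in $H$, and let $\nabla f$ be Lipschitz on $H$. If $A+\nabla f$ is expanding on $\operatorname{dom}A$, then it maps $\operatorname{dom}A$ onto $H$.*

**Proof.** Let $P$ be the spectral projection of $A$ for $[-1,1]$. Replacing $A$ by $A+2P$ and $f(x)$ by $f(x)-\langle Px,x\rangle$, we may assume that $A$ has a bounded inverse. Let $L$ be a Lipschitz constant of $\nabla f$. For $\xi,\xi'\in\operatorname{dom}A$,

$$\|A(\xi'-\xi)+\nabla f(\xi'+b)-\nabla f(\xi+b)\|\ge c\|\xi'-\xi\|. \tag{9}$$

This holds for $b\in\operatorname{dom}A$ by hypothesis, and for all $b\in H$ by density.

On $H\times H$ consider

$$\Phi(x,w)=f(x)+\langle w,x\rangle-\tfrac12\langle A^{-1}w,w\rangle .$$

With $\xi=A^{-1}w$, its gradient $(a,b)$ is given by $b=x-\xi$ and $a=w+\nabla f(x)=A\xi+\nabla f(\xi+b)$. Write $\Delta$ for differences between two points. Then (9) gives $c\|\Delta\xi\|\le\|\Delta a\|+L\|\Delta b\|$. Further, $\|\Delta x\|\le\|\Delta\xi\|+\|\Delta b\|$ and $\|\Delta w\|\le\|\Delta a\|+L\|\Delta x\|$.

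So $\nabla\Phi$ is expanding, and it is onto by Corollary 2.1. A preimage of $(a,0)$ yields a solution of $A\xi+\nabla f(\xi)=a$. □

**Remark 2.2.** Theorems 2.1 and 2.2 remain true for $F=J\circ\nabla f\circ T$, where $f\in C^{1,1}(H)$, $J$ is a linear isomorphism and $T$ is a homeomorphism of $H$. Indeed, if $F$ is injective and proper on $B$, then $\nabla f$ is injective and proper on every closed ball in the open set $T(\operatorname{int}B)$. Hence $F$ is open on $\operatorname{int}B$. The proof of Theorem 2.2 uses nothing else about $f$.

**Example 2.1.** Even in the plane, (1) is much weaker than Clarke's condition or a convex–concave structure. On $\mathbb C=\mathbb R^2$ let

$$f(z)=\tfrac12\operatorname{Re}(z^2m),\qquad m=|z|^{i\varepsilon}.$$

The complex conjugate of $\nabla f(z)$ is $zm+\frac{i\varepsilon}4(zm-\bar z^2\bar m/z)$. The mapping $z\mapsto zm$ and its inverse $z\mapsto z\bar m$ are $(1+\varepsilon)$-Lipschitz, and the second term has Lipschitz constant $O(\varepsilon)$. So $\nabla f$ is Lipschitz and expanding for small $\varepsilon>0$.

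However, $f(\rho z)=-\rho^2f(z)$ for $\rho=e^{-\pi/\varepsilon}$, and hence $\nabla^2f(\rho z)=-\nabla^2f(z)$. The generalized Jacobian of $\nabla f$ at $0$ therefore contains the zero matrix. Moreover, $f$ is neither convex nor concave on any segment with midpoint $0$.

**Remark 2.3.** We do not know whether Theorem 2.1 holds when $\nabla f$ is merely continuous. The next section shows that, for the local results, a one-sided bound on the curvature of $f$ can replace the Lipschitz condition.

## 3. Strong stability of stationary points

We first consider a proper lower semicontinuous function $\varphi:H\to(-\infty,\infty]$ that is *weakly convex*: $\varphi+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$. Its subdifferential is

$$\partial\varphi(x)=\partial\big(\varphi+\tfrac\rho2\|\cdot\|^2\big)(x)-\rho x .$$

Locally, this covers the sum of a $C^{1,1}$ function and a convex function, and in particular $C^{1,1}$ objectives on arbitrary closed convex sets. For $\psi\in C^{1,1}$, a point $x$ is *stationary* for $\varphi+\psi$ if $0\in\partial\varphi(x)+\nabla\psi(x)$.

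**Theorem 3.1.** *Let $\varphi$ be proper, lower semicontinuous and weakly convex, and let $0\in\partial\varphi(\bar x)$. The following are equivalent.*

(a) (Uniqueness.) *There is $\varepsilon>0$ such that $p\in\partial\varphi(x)+S(x-\bar x)$ has at most one solution in $B(\bar x,\varepsilon)$ whenever $S$ is self-adjoint and $\|S\|,\|p\|<\varepsilon$.*

(b) (Estimate.) *There are $c,r>0$ such that $\|v-v'\|\ge c\|x-x'\|$ whenever $x,x'\in B(\bar x,r)$, $v\in\partial\varphi(x)\cap B_r$ and $v'\in\partial\varphi(x')\cap B_r$.*

(c) (Strong regularity, cf. [25].) *There are $\delta,\nu>0$ such that for $p\in B_\delta$ the inclusion $p\in\partial\varphi(x)$ has exactly one solution $\sigma(p)$ in $B(\bar x,\nu)$, and $\sigma$ is Lipschitz.*

(d) (Strong stability, cf. [15].) *There are $\mu,\nu,\gamma>0$ such that $\varphi+\psi$ has exactly one stationary point $x(\psi)$ in $B(\bar x,\nu)$ whenever $\|\nabla\psi\|_L\le\mu$ on that ball, and*

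$$\|x(\psi_1)-x(\psi_2)\|\le\gamma\sup\|\nabla\psi_1-\nabla\psi_2\| .$$

For the program (2) the constraints are perturbed as well. For data $f=(f_0,g)$ on a ball in $Z$ put

$$\mathcal N(f)=\max\{\|\nabla f_0\|_L,\ \|g\|_L,\ \|g'\|_L\},\qquad \mathcal N_1(f)=\sup\max\{\|\nabla f_0\|,\|g\|,\|g'\|\}.$$

**Theorem 3.2.** *Let $\bar x=(\bar z,\bar y)$ be a stationary point of $P(f)$, and let $F$ be the mapping (3).*

(i) *$F$ maps a neighborhood of $\bar x$ homeomorphically onto a neighborhood of $0$ if and only if it is injective and proper on some closed ball around $\bar x$.*

(ii) *Suppose that $F$ is expanding on $B(\bar x,r)$, with $r$ small. Then there are $\mu,\gamma>0$ such that $P(\tilde f)$ has exactly one stationary point $x(\tilde f)$ in $B(\bar x,r)$ whenever $\mathcal N(\tilde f-f)\le\mu$ on $B(\bar z,r)$. For any two such programs,*

$$\|x(f^1)-x(f^2)\|\le\gamma\,\mathcal N_1(f^1-f^2).$$

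(iii) *Let $g'(\bar z)$ be surjective. Suppose that a fixed neighborhood of $\bar x$ contains at most one stationary point of every program obtained by adding a quadratic function to $f_0$ and an affine mapping to $g$, both with sufficiently small coefficients. Then $F$ is expanding near $\bar x$, so that (ii) applies.*

For finitely many equations and active inequalities, surjectivity of $g'(\bar z)$ is the linear independence constraint qualification. Parts (ii) and (iii) thus contain Theorem 3.2 of [12].

The passage from uniqueness to an estimate is a familiar perturbation argument in finite dimensions (cf. [13, 14]); the new step is the passage to existence. We use two elementary lemmas.

**Lemma 3.1.** *For $d,w\in H$ with $d\ne0$ there is a self-adjoint $S$ with $Sd=w$ and $\|S\|\le3\|w\|/\|d\|$.*

**Proof.** Take

$$Sx=\frac{\langle d,x\rangle w+\langle w,x\rangle d}{\|d\|^2}-\frac{\langle w,d\rangle\langle d,x\rangle}{\|d\|^4}\,d. \qquad\square$$

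**Lemma 3.2.** *Let*

$$\mathcal L(z,w)=f_0(z)+\tfrac12\operatorname{dist}(g(z)+w,K)^2-\tfrac12\|w\|^2$$

*be the augmented Lagrangian* [26]. *Then $\mathcal L\in C^{1,1}(Z\times Y)$ and $F=J\circ\nabla\mathcal L\circ T$, where $T(z,y)=(z,y-g(z))$ and $J(a,b)=(a,-b)$.*

**Proof.** The gradient of $\frac12\operatorname{dist}(\cdot,K)^2$ is the nonexpansive mapping $y\mapsto y^+$. With $y=g(z)+w$ we obtain

$$\nabla_z\mathcal L=\nabla f_0(z)+g'(z)^*y^+,\qquad\nabla_w\mathcal L=y^+-w=g(z)-y^-. \qquad\square$$

**Proof of Theorem 3.1.** (a)⇒(b). If (b) fails, there are sequences $(x_j,v_j)$ and $(x_j',v_j')$ in the graph of $\partial\varphi$, both tending to $(\bar x,0)$, with $\|v_j'-v_j\|<\|x_j'-x_j\|/j$. Lemma 3.1 gives self-adjoint operators $S_j\to0$ with $S_j(x_j'-x_j)=v_j-v_j'$. Put $p_j=v_j+S_j(x_j-\bar x)$, so that $p_j\to0$. Then $x_j$ and $x_j'$ are distinct solutions of $p_j\in\partial\varphi(x)+S_j(x-\bar x)$. This contradicts (a).

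(b)⇒(c). Fix $0<\lambda<1/\rho$ and let

$$e(z)=\inf_x\Big\{\varphi(x)+\frac1{2\lambda}\|x-z\|^2\Big\}.$$

By Moreau's theorem [19], applied to $\varphi+\frac\rho2\|\cdot\|^2$, the function $e$ has a Lipschitz gradient, and

$$v=\nabla e(z)\iff v\in\partial\varphi(z-\lambda v).$$

In particular $\nabla e(\bar x)=0$. For $z,z'$ near $\bar x$ put $v=\nabla e(z)$ and $v'=\nabla e(z')$. Applying (b) at the points $z-\lambda v$ and $z'-\lambda v'$ gives

$$\|z-z'\|\le(\lambda+1/c)\|v-v'\| .$$

By Theorem 2.2(i), for small $p$ there is a point $z$ with $\nabla e(z)=p$ and $\|z-\bar x\|\le(\lambda+1/c)\|p\|$. Then $\sigma(p)=z-\lambda p$ solves $p\in\partial\varphi(x)$ and lies in $B(\bar x,r)$. Its uniqueness in that ball and its Lipschitz continuity follow from (b).

(c)⇒(d). Let $\ell>0$ be a Lipschitz constant of $\sigma$, and put $\mu=\min\{\delta,1/(2\ell)\}$. The stationary points of $\varphi+\psi$ in $B(\bar x,\nu)$ are the fixed points of the contraction $x\mapsto\sigma(-\nabla\psi(x))$ of this ball. With $x_i=x(\psi_i)$,

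$$\|x_1-x_2\|\le\tfrac12\|x_1-x_2\|+\ell\sup\|\nabla\psi_1-\nabla\psi_2\| ,$$

so (d) holds with $\gamma=2\ell$.

(d)⇒(a). Take $\psi(x)=\frac12\langle S(x-\bar x),x-\bar x\rangle-\langle p,x\rangle$. □

**Proof of Theorem 3.2.** By Lemma 3.2 and Remark 2.2, Theorems 2.1 and 2.2 apply to $F$. Together with Remark 2.1, this proves (i).

(ii) If the data change by $h=(h_0,h_1)$, then $F$ changes by

$$\big(\nabla h_0(z)+h_1'(z)^*y^+,\ -h_1(z)\big).$$

On $B(\bar x,r)$ the mapping $y\mapsto y^+$ is bounded and nonexpansive. So this change has supremum at most $C\mathcal N_1(h)$ and $\|\cdot\|_L$-norm at most $C\mathcal N(h)$, for a constant $C$. Now apply Theorem 2.2(ii).

(iii) Suppose that $F=(F_1,F_2)$ is expanding on no neighborhood of $\bar x$. Then there are sequences of distinct points $x=(z,y)$ and $x'=(z',y')$, tending to $\bar x$, with

$$(a,b):=F(x')-F(x)=o(\|\Delta x\|).$$

Here $\Delta x=x'-x$, and we omit the sequence index.

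Surjectivity of $g'(\bar z)$ gives $\|g'(z)^*w\|\ge\beta\|w\|$ for some $\beta>0$, all $w$, and all $z$ near $\bar z$. The two components of (3) then yield

$$\beta\|\Delta y^+\|\le\|a\|+C\|\Delta z\|,\qquad\|\Delta y^-\|\le\|b\|+C\|\Delta z\| .$$

It follows that $\|\Delta x\|=O(\|\Delta z\|)$. In particular $\Delta z\ne0$ eventually.

Define the operator $E\zeta=\langle\Delta z,\zeta\rangle\,b/\|\Delta z\|^2$. Then $E\Delta z=b$ and $E\to0$. Since $a+E^*\Delta y^+=o(\|\Delta z\|)$, Lemma 3.1 gives self-adjoint operators $S\to0$ with

$$S\Delta z=-a-E^*\Delta y^+ .$$

Put $p=F_1(x)+E^*y^+$, so that $p\to0$, and let

$$\tilde f_0(\zeta)=f_0(\zeta)+\tfrac12\langle S(\zeta-z),\zeta-z\rangle-\langle p,\zeta\rangle,\qquad\tilde g(\zeta)=g(\zeta)+E(\zeta-z)+F_2(x).$$

Kojima's mapping for $P(\tilde f_0,\tilde g)$ vanishes at $x$. At $x'$ its value is

$$(a+E^*\Delta y^++S\Delta z,\ \ b-E\Delta z)=0 .$$

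The coefficients of the perturbation tend to zero, so the two stationary points $x\neq x'$ contradict the hypothesis. □

## 4. Computing the stationary point

Lipschitz invertibility does not make Newton's method converge, even locally; see Kummer's example in [14]. The first-order methods that we know for indefinite problems need additional assumptions, such as an inequality of monotonicity type [9] or enough smoothness to apply gradient descent to $\|\nabla f\|^2$ [1].

The function $M$ of Lemma 2.2 avoids both. Under (1) it satisfies the Polyak–Łojasiewicz inequality (see [10]), and its gradient can be tracked with two evaluations of $\nabla f$ per step.

**Theorem 4.1.** *Let $\nabla f(\bar x)=0$, and suppose that*

$$c\|x-x'\|\le\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|\qquad\text{on }B(\bar x,r).$$

*Put $\kappa=L/c$. Start from $u_0=0$ and $x_0\in B(\bar x,r/(21\kappa))$, and iterate*

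$$x_{k+1}=x_k-\frac1{5L}\big(\nabla f(x_k+u_k)-\nabla f(x_k)\big),\qquad u_{k+1}=\frac1{2L}\nabla f(x_k+u_k). \tag{10}$$

*Then the iterates are well defined, and*

$$c\,\|x_k-\bar x\|\le\|\nabla f(x_k)\|\le6\Big(1-\frac1{15\kappa^2}\Big)^{k/2}\|\nabla f(x_0)\| . \tag{11}$$

*If the two inequalities hold on all of $H$, then $\bar x$ exists and (11) holds for every $x_0$.*

**Proof.** We may assume that $\bar x=0$ and $L=1$, so that $c=1/\kappa$. Apply Lemma 2.2 with $R=r/3$ and $p=0$, and write $u(x)$ and $M(x)$. By (7), (1) and (6),

$$\|\nabla M(x)\|^2\ge c^2\|u(x)\|^2\ge\tfrac23c^2M(x). \tag{12}$$

Put

$$d_k=G(x_k+u_k)-G(x_k),\qquad e_k=\|u_k-u(x_k)\|,\qquad W_k=M(x_k)+\tfrac12e_k^2,$$

and let $\eta=\|G(x_0)\|$. Then $\eta\le\|x_0\|$, and $W_0\le2\eta^2$ by (6).

Assume inductively that $x_k\in B_R$ and $W_k\le W_0$. By (6), we have $\|u(x_k)\|\le2\eta$, $e_k\le2\eta$ and $\|G(x_k)\|\le6\eta$. Hence

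$$\|d_k\|\le\|u_k\|\le4\eta\le2R,\qquad\|x_{k+1}\|\le6\kappa\eta+\eta\le7\kappa\|x_0\|\le R .$$

So the next step stays in the region covered by Lemma 2.2.

The update of $u$ is one step of the contraction whose fixed point is $u(x_k)$. Together with (5) this gives $e_{k+1}\le\frac12e_k+\frac15\|d_k\|$, and therefore

$$\tfrac12e_{k+1}^2\le\tfrac14e_k^2+\tfrac1{25}\|d_k\|^2 .$$

Further, $\|d_k-\nabla M(x_k)\|\le e_k$ by (7), and $\nabla M$ is $3$-Lipschitz. Hence

$$\begin{aligned}M(x_{k+1})&\le M(x_k)-\tfrac15\langle\nabla M(x_k),d_k\rangle+\tfrac3{50}\|d_k\|^2\\&\le M(x_k)-\tfrac1{10}\|\nabla M(x_k)\|^2+\tfrac1{10}e_k^2-\tfrac1{25}\|d_k\|^2 .\end{aligned}$$

Adding the two estimates and using (12), we find

$$W_{k+1}\le\Big(1-\frac{c^2}{15}\Big)M(x_k)+\frac7{20}e_k^2\le\Big(1-\frac{c^2}{15}\Big)W_k .$$

This completes the induction. Now (11) follows from $\|G(x_k)\|^2\le18M(x_k)\le18W_k$.

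In the global case, $\bar x$ exists by Corollary 2.1, and $r$ may be taken arbitrarily large. □

**Remark 4.1.** The scheme (10) needs no knowledge of the index of $\bar x$, and it applies to Example 2.1. Applied to the function $\mathcal L$ of Lemma 3.2, it converges locally to any stationary point of (2) near which $F$ is expanding. It then uses only values and first derivatives of the data, and projections onto $K$.

**Remark 4.2.** Symmetry is essential here too. Let $U$ be the cyclic shift on $\mathbb R^n$, let $b$ be the first unit vector, and let $G(x)=Ux-b$, so that $\kappa=1$. A method that starts at $0$ and stays in the span of the computed values of $G$ is still at distance at least $1$ from the solution after $n-1$ evaluations. We do not know whether the factor $\kappa^2$ in (11) can be improved.
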